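\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\U}{\mathbf U}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\begin{document}

\title{Almost Global Input-to-State Stabilization\\ without Sampling for Systems on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a smooth control system with a closed convex input set on a compact manifold of dimension at least four. Suppose it is globally asymptotically controllable to a point at which the accessibility rank condition holds. We show that a single feedback, smooth away from that point, makes the system almost globally input-to-state stable (in the sense of Angeli) relative to actuator errors, observation noise, and every other smooth perturbation. The feedback is time invariant for control affine systems and time periodic in general. For everywhere accessible systems the converse also holds. The stabilization result extends to dimension three under local null controllability, and it can fail without the rank condition. For control affine systems on noncompact manifolds we give a version for actuator errors with a prescribed bound. For Brockett's integrator we obtain a $C^\infty$ time invariant feedback that handles actuator errors of every size.
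\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns nonlinear control systems
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\X,\quad u\in\U,
\end{equation}
on a connected smooth manifold $\X$ of dimension $n$. The input set $\U\subseteq\R^m$ is closed and convex, and $f$ is smooth ($C^\infty$) on $\X\times\R^m$. We suppose that \eqref{sys} is globally asymptotically controllable (GAC) to a nonempty compact set $\A\ne\X$. We ask how much of this open loop property a smooth feedback can turn into robust closed loop stability.

Clarke, Ledyaev, Sontag, and Subbotin \cite{CLSS} stabilized all GAC systems on $\R^n$ by discontinuous feedback. Malisoff, Krichman, and Sontag \cite{MKS} carried this theorem over to manifolds. For control affine systems they also obtained input-to-state stability (ISS) relative to actuator errors, following \cite{MRS}. These feedbacks are implemented by sampling, and the observation noise has to be small compared with the shortest sampling interval.

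Some such price must be paid if every initial state is to converge. No continuous feedback globally stabilizes a point of a compact manifold, and Brockett's condition \cite{Br} excludes even local stabilization of nonholonomic systems by continuous time invariant feedback. Discontinuities do not help when observation noise must be tolerated at all sampling rates, because a smooth control-Lyapunov function then has to exist \cite{LS}. One way around these obstructions is to give the controller a sampling clock or a discrete memory \cite{PGT,So}.

The last remark of \cite{MKS} points to another way, Angeli's \emph{almost global} ISS \cite{An}. Here solutions are the ordinary ones, and for each disturbance a set of initial states of measure zero may fail to converge. The criteria of \cite{An,AP} test this property for a given closed loop, and the design method of \cite{PPR} searches for a density in the sense of Rantzer \cite{Ra}. They do not say for which systems a suitable feedback exists. The general existence theorems known to us are Rifford's almost global stabilizers \cite{Ri} and the repulsive stabilizers of \cite{RT}, for undisturbed systems without drift, and Coron's time varying stabilizers. The latter are global for driftless systems on $\R^n$ \cite{Co92}, and local under a continuous small time reachability assumption \cite{Co95}.

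We prove that \emph{for accessible systems on compact manifolds of dimension $n\ge4$, GAC to a point is equivalent to almost ISS stabilizability by a feedback that is smooth away from that point}. The feedback is time invariant if the system is control affine, and periodic otherwise. It needs no sampling, and the same feedback serves for actuator errors, observation noise, and unmatched disturbances. No Brockett type condition is assumed.

The main difficulty lies near the target. A density shows that almost every trajectory visits a small neighborhood of $\A$, but a persistent disturbance may drive it out again. The usual remedy is local asymptotic stability, which is exactly what Brockett's condition forbids. We replace it by a shrinking sequence of robustly invariant neighborhoods, which we call \emph{traps}. A trap need not be a ball. We build it around a small attracting periodic orbit, which allows it to escape the obstruction of \cite{KK} for sets of nonzero Euler characteristic. A second construction gives a density that carries almost every state from each trap into the next.

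Several ingredients come from earlier work. Collapsing a neighborhood onto a curve and then using general position in dimension $n\ge4$ is an idea of Coron \cite{Co95}. We also use Krener's proof of accessibility \cite{Kr}, tubes like the patches of Ancona and Bressan \cite{AB}, and the converse Lyapunov theorem of \cite{CLS,TP}. The linearity of the density inequality in the fluxes is exploited in \cite{PPR,Ra}; see \cite{El} for a recent use of averaged open loop trajectories in feedback design.

Section \ref{sec2} gives the definitions and the main theorem. We construct traps in Section \ref{sec3}, and we construct the density and the feedback in Section \ref{sec4}. Section \ref{sec5} contains examples, including one showing that the rank condition cannot be omitted. Section \ref{sec6} treats large actuator errors on noncompact manifolds.

\section{Almost ISS on Manifolds}\label{sec2}

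Fix a complete Riemannian metric on $\X$. Integrals, null sets, and the divergence refer to its volume, and $|x|_\A$ is the distance from $x$ to $\A$. We write $f_u=f(\cdot,u)$. For a vector field $Y$, we denote its flow by $e^{tY}$ and the derivative of a function $W$ along it by $YW$. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$.

\begin{definition}\label{gac}
The system \eqref{sys} is \emph{GAC to $\A$} provided there is a compact set $\U_0\subseteq\U$ such that:
\begin{itemize}
\item[(G1)] Each state can be steered into every neighborhood of $\A$.
\item[(G2)] Each neighborhood $\mathcal E$ of $\A$ contains a neighborhood $\mathcal D$ of $\A$ whose points can be steered into every neighborhood of $\A$, without leaving $\mathcal E$, by controls with values in $\U_0$.
\end{itemize}
\end{definition}

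Both conditions follow from the usual $\mathcal{KL}$ estimate \cite[Definition 2.1]{MKS}. We are free to enlarge $\U_0$.

\begin{definition}
A \emph{regular feedback} is a locally bounded map $k:\R\times\X\to\U$ that is $1$-periodic in $t$ and smooth on $\R\times(\X\setminus\A)$. It is \emph{static} if it does not depend on $t$. A \emph{perturbation} of \eqref{sys} is a pair of smooth maps $\hat f(x,u,v)\in T_x\X$ and $\Psi(x,v)\in\X$, where $v$ ranges over a Euclidean space, such that $\hat f(x,u,0)=f(x,u)$ and $\Psi(x,0)=x$.
\end{definition}

For a bounded measurable signal $v$ with supremum norm $\|v\|$, the perturbed closed loop is
\begin{equation}\label{loop}
\dot x=\hat f\bigl(x,\,k(t,\Psi(x,v(t))),\,v(t)\bigr).
\end{equation}
Thus $\Psi$ models observation noise, while $\hat f$ models actuator errors, parameter variations, and external forces. Solutions are ordinary Carath\'eodory solutions as long as $\Psi(x,v)\notin\A$. On the set where $\Psi(x,v)\in\A$ we convexify the right side in the manner of Krasovskii, so that solutions can be continued.

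\begin{definition}\label{aiss}
A regular feedback renders \eqref{sys} \emph{almost globally asymptotically stable (almost GAS)} provided that, for $v=0$, the set $\A$ is Lyapunov stable uniformly in the initial time $t_0$, and for each $t_0$ and almost every initial state, all solutions exist on $[t_0,\infty)$ and tend to $\A$.

The closed loop \eqref{loop} is \emph{almost ISS} provided there is $\gamma\in\mathcal K$ such that, for each $v$ and each $t_0$,
\begin{align}
\sup_{t\ge t_0}|x(t)|_\A&\le\gamma\bigl(|x(t_0)|_\A+\|v\|\bigr)&&\text{for all solutions,}\label{ugs}\\
\limsup_{t\to\infty}|x(t)|_\A&\le\gamma(\|v\|)&&\text{for all solutions from almost every $x(t_0)$.}\label{ag}
\end{align}
\end{definition}

Angeli's definition \cite{An} is \eqref{ag}; we require \eqref{ugs} as well. For locally Lipschitz time invariant systems on $\R^n$, the two estimates with no exceptional set characterize ISS \cite{SW}. The null set in \eqref{ag} may depend on $v$.

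The \emph{rank condition} holds at $x$ if the Lie algebra generated by $\{f_u:u\in\U\}$ spans $T_x\X$. We will assume one of the following local hypotheses.
\begin{itemize}
\item[(H1)] $\A=\{p\}$, the rank condition holds at $p$, and $n\ge4$.
\item[(H2)] $\A=\{p\}$, the rank condition holds at $p$, $n=3$, and the system is \emph{locally null controllable}, meaning that in (G2) the points of $\mathcal D$ can be steered exactly to $p$.
\item[(H3)] On a neighborhood of $\A$ there is a continuous function $V\ge0$ that vanishes exactly on $\A$, is smooth elsewhere, and satisfies $\min_{u\in\U_0}f_uV<0$ off $\A$.
\end{itemize}

\begin{theorem}\label{main}
Let \eqref{sys} be GAC to $\A$, and assume {\rm(H1)}, {\rm(H2)}, or {\rm(H3)}. Then some regular feedback $k$ renders \eqref{sys} almost GAS. If $\X$ is compact, the same $k$ renders \eqref{loop} almost ISS for every perturbation, with $\gamma$ depending on the perturbation. If $f$ is affine in $u$, then $k$ can be chosen static.
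\end{theorem}

\begin{corollary}\label{equiv}
Let $\X$ be compact, $n\ge4$, and $\A=\{p\}$, and let the rank condition hold everywhere. The following are equivalent:
\begin{itemize}
\item[\rm(a)] The system \eqref{sys} is GAC to $\A$.
\item[\rm(b)] Some regular feedback renders \eqref{sys} almost GAS.
\item[\rm(c)] Some regular feedback renders \eqref{loop} almost ISS for every perturbation.
\end{itemize}
For control affine systems, the feedbacks in {\rm(b)} and {\rm(c)} may be required to be static.
\end{corollary}

\section{Construction of Traps}\label{sec3}

\begin{definition}\label{trap}
A \emph{trap} is a compact neighborhood $K$ of $\A$ with smooth boundary such that:
\begin{itemize}
\item[(T1)] At each $x\in\partial K$, some $f(x,u)$ with $u\in\U_0$ points strictly into $K$.
\item[(T2)] Each point of $\inte K$ can be steered into every neighborhood of $\A$, without leaving $\inte K$, by controls with values in $\U_0$.
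\end{itemize}
\end{definition}

This section proves the following key lemma.

\begin{lemma}\label{key}
Under the assumptions of Theorem \ref{main}, and after one enlargement of $\U_0$, every neighborhood of $\A$ contains a trap.
\end{lemma}

We begin with some terminology. A \emph{broken trajectory} is a trajectory of a piecewise constant control on a compact interval. It consists of finitely many \emph{segments}, each following one field $f_u$. By deleting rest segments and full periods, we may assume that each segment is injective and has positive duration. On a compact interval, every trajectory is a uniform limit of broken trajectories with the same initial state. By the relaxation theorem \cite{AC}, every solution of $\dot x\in\co f(x,\U_0)$ is such a limit too, with controls in $\U_0$.

A broken trajectory is \emph{simple} if it is injective and the two velocities at each corner are not negative multiples of one another. Then near each parameter value some smooth function increases along it at a positive rate. Hence simplicity persists under small changes of the initial state and of the durations.

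A broken trajectory is \emph{normal} if it has $n$ segments and its endpoint, as a function of the $n$ durations, has rank $n$. This property is invariant under time reversal. If a normal trajectory joins $x$ to $y$, then by the implicit function theorem the same fields join every $x'$ near $x$ to every $y'$ near $y$, with durations that are smooth in $(x',y')$.

Finally, let $\sigma$ be a segment of a field $Z$ from $x$ to $y$, of duration $\ell$. Take coordinates $(s,\eta)\in\R\times\R^{n-1}$ near $\sigma$ with $Z=\partial_s$, $x=(0,0)$, and $y=(\ell,0)$. For small $\ve>0$ and $0\le c\le\ve$, set
\begin{equation}\label{tube}
W=|\eta|^2/\ve^2-s-\ve,\qquad T_c=\{W\le c,\ s\le\ell\}.
\end{equation}
Then $ZW=-1$ and $x\in\inte T_0$. As $\ve\to0$, the \emph{tubes} $T_c$ shrink to $\sigma$, and their \emph{end faces} $T_c\cap\{s=\ell\}$ shrink to $y$.

In the next three lemmas, all controls take values in $\U_0$, and $\N$ is an open set on which the fields $f_u$, $u\in\U_0$, satisfy the rank condition. The first lemma is Krener's argument \cite{Kr}, with attention to injectivity.

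\begin{lemma}\label{krener}
Let $x\in\N$ and $f_u(x)\ne0$. Let $\alpha$ be either the point $x$ or a simple broken trajectory ending at $x$ with the field $f_u$. Every neighborhood of $x$ contains a normal trajectory that starts at $x$ with the field $f_u$ and whose concatenation with $\alpha$ is simple. The same holds with time reversed.
\end{lemma}

\begin{proof}
Start with a short segment of $f_u$. Suppose $j<n$ segments have been chosen so that the concatenation is simple and the endpoint has rank $j$ in their durations. Nearby endpoints form a $j$-dimensional submanifold. By the rank condition, some field fails to be tangent to it at points arbitrarily close to the current endpoint. Change the durations slightly so as to end at such a point, and append a short segment of that field. The previous field is tangent to the submanifold, so the two velocities at the new corner are independent. The concatenation remains simple, and the rank becomes $j+1$.
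\end{proof}

\begin{lemma}\label{connect}
Let $n\ge3$, and let $S\subset\N$ be compact with Hausdorff dimension less than $n-1$. Let $q\ne z$ be points of $S$. Let $X$ and $Y$ be two of the fields $f_u$ such that $e^{sX}q\notin S$ and $e^{-sY}z\notin S$ for all small $s>0$. Assume that there are open neighborhoods $O_q$ of $q$ and $O_z$ of $z$ such that every point of $O_q$ can be steered within $\N$ to every point of $O_z$. Then some simple broken trajectory in $\N$ goes from $q$ to $z$, begins with $X$, ends with $Y$, and meets $S$ only at its endpoints.
\end{lemma}

\begin{proof}
We may take $O_q$ and $O_z$ disjoint. Let $\alpha\subset O_q$ be a short segment of $X$ from $q$ to a point $q'$, meeting $S$ only at $q$. By Lemma \ref{krener}, there is a simple trajectory $\beta\subset O_z$ from a point $w$ to $z$ that meets $S$ only at $z$ and consists of a normal piece followed by a short segment of $Y$. Prolong $\beta$ backward by a short segment $\sigma_0\subset O_z\setminus S$ of its first field, from $w'$ to $w$, so that $\sigma_0\beta$ is still simple.

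\emph{Step 1: there is a broken trajectory $P$ from $q'$ to $w'$ in $\N\setminus(S\cup\beta)$.} By Lemma \ref{krener}, there are nonempty open sets $O_1\subset O_q$ and $O_2\subset O_z$ such that short broken trajectories avoiding $S\cup\beta$ lead from $q'$ to each point of $O_1$, and from each point of $O_2$ to $w'$. Some piecewise constant control steers a point of $O_1$ into $O_2$ within $\N$. It then does so for an open set of initial points. Let $\phi_t$ be its flow. The initial points whose trajectories meet $S\cup\beta$ have the form $\phi_t^{-1}(y)$ with $y\in S\cup\beta$. Since $(t,y)\mapsto\phi_t^{-1}(y)$ is locally Lipschitz, they form a set of Hausdorff dimension less than $n$. Any other initial point in the open set gives $P$.

\emph{Step 2: making the trajectory simple.} Choose a compact neighborhood $B_\beta\subset\N$ of $\beta$ disjoint from $P\cup\alpha$, and put $\N'=\N\setminus(S\cup B_\beta)$. Call a broken trajectory \emph{good} if it is simple, starts at $q$ with the field $X$, and afterwards lies in $\N'$. Let $E$ be the closure of the set of endpoints of good trajectories. Then $q'\in E$.

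We claim that if a segment $\sigma\subset\N'$ of a field $Z$ goes from $x\in E$ to $y$, then $y\in E$. Take thin tubes \eqref{tube} around $\sigma$ inside $\N'$, and a good trajectory $\tau$ ending in $\inte T_0$. By Sard's theorem, choose $c\in(0,\ve)$ that is a regular value of $W$ along each segment of $\tau$ and is not a value of $W$ at a corner. Cut $\tau$ at its first point in $T_c$. If that point is on the end face, we have a good trajectory ending near $y$. Otherwise $W=c$ there, and $W$ has negative derivative along both $\tau$ and $Z$. Continue along $Z$ to the end face. The new segment lies in $T_c$, which the earlier part avoids, and the velocities at the new corner are not opposite. We again have a good trajectory ending near $y$. Letting $\ve\to0$ proves the claim. Applying it to the segments of $P$ gives $w'\in E$.

\emph{Step 3: exact arrival.} Make the same cut with a thin tube around $\sigma_0$, contained in $\N\setminus S$. Its end face lies in $B_\beta$, which good trajectories avoid. We therefore obtain a good trajectory $\tau'$ followed by a segment of the first field of $\beta$, ending at a point $y$ close to $w$. Adjust the durations in the normal piece of $\beta$ to get a trajectory $\beta_y$ from $y$ to $z$ with the same final segment of $Y$. If the tube is thin enough, then $\beta_y$ meets $S$ only at $z$, and it lies in $B_\beta$, so it misses $\tau'$. Moreover, the segment in the tube followed by $\beta_y$ is part of a small perturbation of $\sigma_0\beta$, and so is simple. The whole concatenation has the required properties.
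\end{proof}

A \emph{switching system} is an inclusion $\dot x\in\Phi(x)$ on an open set, where $\Phi$ is upper semicontinuous and has nonempty compact convex values $\Phi(x)\subseteq\co f(x,\U_0)$. It \emph{guides} a broken trajectory $\omega$ if $\Phi$ equals the first field of $\omega$ near its initial point, equals the last field near its endpoint, and the only solution from any point of $\omega$ follows $\omega$ to its end. We will define $\Phi$ locally along a compact set. Local definitions that agree near the points of that set where they overlap give a single map on a small neighborhood of the set.

\begin{lemma}\label{funnel}
Every simple broken trajectory $\omega$ is guided by a switching system. Suppose also that $\omega$ is normal and goes from $p$ to $q$, and for $\xi$ near $p$ let $\omega_\xi$ be the nearby trajectory from $\xi$ to $q$ with the same fields. Then one switching system guides $\omega_\xi$ for all $\xi$ near $p$.
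\end{lemma}

\begin{proof}
Let $X_1,X_2,\dots$ be the fields of $\omega$. Along the $i$th segment, away from the corners, take $\Phi=\{X_i\}$. Put $\Theta(r)=\{1\}$ for $r<0$, $\Theta(0)=[0,1]$, and $\Theta(r)=\{0\}$ for $r>0$. In a small ball around the corner $c_i$ at the end of the $i$th segment, take
\begin{equation}\label{switch}
\Phi=X_{i+1}+\chi\,\Theta(h_i)\,(X_i-X_{i+1}).
\end{equation}
For the first assertion, let $\chi=1$, and choose $h_i$ with $h_i(c_i)=0$, $X_ih_i>0$, and $X_{i+1}h_i>0$. Solutions then cross $\{h_i=0\}$ transversally and are unique.

For the second assertion, let $t_1,\dots,t_n$ be the durations of $\omega$. By normality,
\[
M_i=\{e^{-s_{i+1}X_{i+1}}\cdots e^{-s_nX_n}q:\ s_l\text{ near }t_l\}
\]
is an $(n-i)$-dimensional submanifold through $c_i$, and $X_i(c_i)$ is not tangent to it. It is a union of local orbits of $X_{i+1}$. Working in the local space of these orbits, we find a smooth $h_i$ near $c_i$ with
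\[
h_i=0\ \text{ on }M_i,\qquad X_{i+1}h_i=0,\qquad X_ih_i>0.
\]
Let $\chi$ be a continuous function with values in $[0,1]$ that equals $1$ near the incoming segment, including $c_i$, and vanishes near the part of the outgoing segment outside a smaller ball. Then \eqref{switch} matches the definitions along both segments.

The $i$th corner of $\omega_\xi$ lies in $M_i$. Thus $h_i<0$ just before it, where $\Phi=\{X_i\}$, and $h_i=0$ at it and after it. Along any solution of \eqref{switch}, $\dot h_i$ is nonnegative, and it is zero where $h_i>0$. A solution that reaches $\{h_i=0\}$ therefore stays there. Since $X_ih_i>0$, its velocity must then be $X_{i+1}$ almost everywhere. So it follows $\omega_\xi$.
\end{proof}

We also need the following theorem of Teel and Praly \cite{TP}; see also \cite{CLS}. Stability and attraction refer to all solutions.

\begin{lemma}\label{converse}
Let $\Phi$ be upper semicontinuous, with nonempty compact convex values, on an open subset of $\R^n$. Let $\Gamma$ be a compact asymptotically stable set for $\dot x\in\Phi(x)$. Then its basin $\mathcal B$ is open, and there is a smooth proper function $V:\mathcal B\to[0,\infty)$ that vanishes exactly on $\Gamma$ and satisfies $dV(x)w\le-V(x)$ for all $w\in\Phi(x)$.
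\end{lemma}

\begin{proof}[Proof of Lemma \ref{key}]
Under (H3), restrict $V$ to a compact neighborhood of $\A$. Its small sublevel sets satisfy (T1). A partition of unity gives a smooth field in $\co f(x,\U_0)$ along which $V$ strictly decreases off $\A$, so (T2) follows by relaxation.

Now assume (H1) or (H2). Enlarge $\U_0$ by finitely many values so that it gives the rank condition near $p$. Let $\N$ be an arbitrarily small coordinate neighborhood of $p$. Let $\mathcal D$ be an open set given by (G2) for $\mathcal E=\N$, in the stronger form of (G2) if (H2) holds.

\emph{Step 1: a funnel.} Some field is nonzero at $p$. Lemma \ref{krener} therefore gives a simple normal trajectory in $\mathcal D$ from $p$ to a point $q$, with fields $X_1,\dots,X_n$. By Lemma \ref{funnel}, a switching system $\Phi_0$ guides the trajectories $\omega_\xi\subset\N$ from $\xi$ to $q$, for all $\xi$ in a neighborhood $B$ of $p$. Take for $B$ a small flow box of $X_1$, with coordinates $(s,\eta)$ in which $X_1=\partial_s$ and $p=(0,0)$. Since $\omega_p$ is injective, we can shrink $B$ so that:
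\begin{itemize}
\item[(i)] $q\notin B$, and each $\omega_\xi$ meets $B$ only in the forward $\partial_s$-ray from $\xi$;
\item[(ii)] in a fixed neighborhood of $q$, all the $\omega_\xi$ coincide with the backward $X_n$-ray from $q$.
\end{itemize}

\emph{Step 2: a way back to the target.} Let $\mathcal R$ be the set of points reachable from $q$ within $\N$ by trajectories that begin with a normal piece. This set is open. If $z\in\mathcal R$, then every point near $q$ can be steered within $\N$ to every point near $z$. Since $q\in\mathcal D$, Lemma \ref{krener} and (G2) show that $\mathcal R$ meets every neighborhood of $p$.

Under (H2) we even have $p\in\mathcal R$, and we set $z=p$ and $\Sigma=\{p\}$.

Under (H1), choose $z_0\in\mathcal R$ close to $p$ with $\eta(z_0)\ne0$. Applying (G2) repeatedly and concatenating gives a trajectory, on a finite or infinite interval, that starts at $z_0$, stays in $B$, and tends to $p$. Let $\Sigma$ be the compact set consisting of this trajectory and $p$. Let $z$ be the point of $\Sigma\cap\{\eta=\eta(z_0)\}$ with the least coordinate $s$. Then $z\ne p$, so $z$ is on the trajectory and $z\in\mathcal R$.

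In both cases put
\[
S=\bigcup_{\xi\in\Sigma}\omega_\xi .
\]
This set is compact. Under (H2) it is a broken curve. Under (H1) it is a countable union of Lipschitz images of rectangles, so its Hausdorff dimension is at most $2$. In either case its dimension is less than $n-1$. By (i), (ii), and the choice of $z$, the points $e^{-sX_1}z$ and $e^{sX_n}q$ lie outside $S$ for small $s>0$. Lemma \ref{connect} now gives a simple trajectory $\omega^*$ in $\N$ from $q$ to $z$ that begins with $X_n$, ends with $X_1$, and meets $S$ only at $q$ and $z$.

\emph{Step 3: an attracting periodic orbit.} Let $\Phi_1$ guide $\omega^*$. Both $\Phi_0$ and $\Phi_1$ equal $X_n$ near $q$ and $X_1$ near $z$. They therefore combine into a switching system $\Phi$ on a neighborhood in $\N$ of $C=S\cup\omega^*$, with $\Phi=\Phi_0$ near $S$. The closed curve $\Gamma=\omega_z\cup\omega^*$ is a periodic orbit of $\Phi$. The solution from any point of $C$ is unique, stays in $C$, and joins $\Gamma$. In particular it reaches $z$.

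Solution sets depend upper semicontinuously on the initial state on compact time intervals \cite{AC}. Hence every solution starting close enough to a given point of $C$ stays close to the solution from that point until it arrives at some $\xi$ near $z$. It then follows $\omega_\xi$, which is close to $\omega_z$, and it lies on $\Gamma$ from $q$ onward. Since $\Gamma$ is compact, it follows that $\Gamma$ is asymptotically stable. Its basin $\mathcal B$ contains $C$, and every solution in $\mathcal B$ joins $\Gamma$ in finite time.

\emph{Step 4: the trap.} Take $V$ from Lemma \ref{converse}, fix $c>\max_CV$, and let $K=\{V\le c\}\subset\N$. This set is compact and has smooth boundary, and its interior contains $\Sigma$ and hence $p$. Since $\Phi(x)\subseteq\co f(x,\U_0)$, the inequality for $V$ gives (T1). From any point of $\inte K$, a solution of $\Phi$ stays in $\inte K$, joins $\Gamma$, and reaches $z$. From $z$ we can move along $\Sigma$ into any given neighborhood of $p$. Relaxation now gives (T2).
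\end{proof}

\section{Densities and Feedback Design}\label{sec4}

By Lemma \ref{key}, there are traps $K_j$, $j\ge0$, with $K_{j+1}\subset\inte K_j$ and $\bigcap_jK_j=\A$. For $j<0$, choose compact sets $K_j$ with $K_{j+1}\subseteq\inte K_j$ whose union is $\X$. If $\X$ is compact, take these all equal to $\X$. For $j\ge0$, write $K_j=\{b_j\le0\}$, where $b_j$ is smooth, has $0$ as a regular value, and equals $1$ outside a compact set.

\begin{lemma}\label{density}
There are values $u_i\in\U$, smooth functions $\rho_i\ge0$, and compact neighborhoods $Q_i\subset\X\setminus\A$ of their supports $(i\ge1)$, with the following properties. The family $\{Q_i\}$ is locally finite in $\X\setminus\A$, and $u_i\in\U_0$ if $Q_i$ meets $K_1$. The function $\rho=\sum\rho_i$ is positive on $\X\setminus\A$, and the field $F=\rho^{-1}\sum\rho_if_{u_i}$ satisfies
\begin{equation}\label{ineq}
\dv(\rho F)>\rho\ \text{ on }\X\setminus\A,\qquad Fb_j<0\ \text{ on }\partial K_j\quad(j\ge0).
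\end{equation}
Finally, $\int_{\X\setminus K_0}M\rho<\infty$, where
\[
\U(x)=\co\bigl(\U_0\cup\{u_i:x\in Q_i\}\bigr),\qquad M(x)=1+\max_{u\in\U(x)}|f(x,u)|.
\]
\end{lemma}

\begin{proof}
A \emph{flux} $J$ is a finite list of pairs $(\rho_i,u_i)$ in which each $\rho_i\ge0$ is smooth and compactly supported. We add fluxes by joining the lists, and scale them by scaling the $\rho_i$. Put
\[
\LL J=\sum_i\bigl[\dv(\rho_if_{u_i})-\rho_i\bigr].
\]
Let $\psi_\lambda(r)=e^{\lambda/r}$ for $r<0$ and $\psi_\lambda(r)=0$ for $r\ge0$. Where $W<0$, we have $\dv(\psi_\lambda(W)Y)=\psi_\lambda(W)(\dv Y-\lambda W^{-2}YW)$. Consequently, if $YW<0$ on a compact set, then for large $\lambda$,
\begin{equation}\label{patch}
\dv\bigl(\psi_\lambda(W)Y\bigr)\ge2\psi_\lambda(W)\quad\text{on that set.}
\end{equation}

\emph{Step 1: one trajectory.} Let a broken trajectory go from $\xi$ into an open set $O$. We claim that some flux $J$, using the same control values and supported as near the trajectory as we wish, satisfies
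\begin{equation}\label{onepath}
\LL J\ge0\ \text{ outside }O,\qquad \xi\in O\cup\{\LL J>0\}.
\end{equation}
We use induction on the number of segments, taking $J=0$ if there are none. Let the first segment follow $f_u$ from $\xi$ to $y$, and let $J'$ be a flux for the rest of the trajectory. In the coordinates \eqref{tube}, let $J''$ be the single pair $(\chi(s)\psi_\lambda(W),u)$, where the cutoff $\chi$ equals $1$ for $s\le\ell$ and $0$ for $s\ge\ell+\ve$. Choose $\ve$ so small that the compact set $\{W\le0,\ \ell\le s\le\ell+\ve\}$ lies in the open neighborhood $O\cup\{\LL J'>0\}$ of $y$. For large $\lambda$, \eqref{patch} shows that $\LL J''\ge0$ outside that compact set and that $\LL J''(\xi)>0$. Thus $J=J'+cJ''$ satisfies \eqref{onepath} for small $c>0$.

\emph{Step 2: one shell.} Let $D_j=K_j\setminus\inte K_{j+1}$. We construct fluxes $J_j$ such that:
\begin{itemize}
\item[(a)] $\LL J_j\ge0$ outside $\inte K_{j+1}$, and $\LL J_j>0$ on $D_j$;
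\item[(b)] if $j\ge0$, then $J_j$ uses values in $\U_0$, it is supported in $\inte K_{j-1}$, and its field $\sum\rho_if_{u_i}$ points strictly into $K_j$ on $\partial K_j$;
\item[(c)] $J_j$ vanishes near $K_{j+2}$.
\end{itemize}
For $j<0$, apply (G1) and Step 1 with $O=\inte K_{j+1}$ to each point of $D_j$. By compactness, a finite sum of these fluxes satisfies (a).

For $j\ge0$, (T1) and a partition of unity give a convex combination $Y=\sum\mu_if_{u_i}$, with smooth coefficients and $u_i\in\U_0$, such that $Yb_j<0$ on a collar $\{|b_j|\le2a\}\subset\inte K_{j-1}\setminus K_{j+1}$. Take the flux with functions $\mu_i\,\chi(b_j)\,\psi_\lambda(b_j-a)$, where $\chi=1$ on $[-a,\infty)$ and $\chi=0$ on $(-\infty,-2a]$. It satisfies (b). For large $\lambda$, its image under $\LL$ is nonnegative on $\{b_j\ge-a\}$ and positive on $\{-a\le b_j\le0\}$. By (T2), Step 1, and compactness, there is a second flux, supported in $\inte K_j$, whose image under $\LL$ is nonnegative outside $\inte K_{j+1}$ and positive on $D_j\cap\{b_j\le-a\}$. Adding a large multiple of it gives (a) and preserves (b).

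In both cases we obtain (c) by multiplying by a cutoff that equals $1$ near $\X\setminus\inte K_{j+1}$ and $0$ near $K_{j+2}$.

\emph{Step 3: all shells.} List the pairs of $\sum_jc_jJ_j$ as $(\rho_i,u_i)$, where the weights $c_j>0$ are still to be chosen. By (b) and (c), the supports form a locally finite family in $\X\setminus\A$, and those coming from $j<0$ miss $K_1$. Fix neighborhoods $Q_i$ with the same two properties. Then $M$ is locally bounded and does not depend on the weights.

On $D_j$, all terms $c_l\LL J_l$ are nonnegative except possibly the one with $l=j-1$, and the term with $l=j$ is positive. On $\partial K_j$, $j\ge0$, only $J_{j-1}$ and $J_j$ can be nonzero. So it suffices for \eqref{ineq} that each ratio $c_{j-1}/c_j$ be small enough. Starting with $c_0=1$, choose such weights recursively in both directions. For $j<0$, take them also so small that $c_jJ_j$ contributes at most $2^j$ to $\int M\rho$.

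It remains to see that $\rho>0$. At a zero of $\rho$, all the $\rho_i$ and their differentials would vanish, which contradicts $\sum c_j\LL J_j>0$.
\end{proof}

For control affine systems, $F$ is already a closed loop field. In general we realize it by fast oscillation. Because $\X\setminus\A$ is not compact, we use a different frequency for each $i$.

\begin{lemma}\label{realize}
There are a regular feedback $k$ with $k(t,x)\in\U(x)$, and smooth functions $\tilde\rho$ on $\R\times(\X\setminus\A)$ and $\tilde b_j$ on $\R\times\X$ $(j\ge0)$, all $1$-periodic in $t$, such that $\tilde F=f(x,k(t,x))$ satisfies
\begin{equation}\label{ineq2}
\partial_t\tilde\rho+\dv(\tilde\rho\tilde F)>\tilde\rho,\qquad
\partial_t\tilde b_j+\tilde F\tilde b_j<0\ \text{ on }\{\tilde b_j=0\}.
\end{equation}
Moreover, $\rho/2<\tilde\rho<2\rho$, and $\tilde b_j$ is negative on $K_{j+1}$ and positive outside $K_{j-1}$. If $f$ is affine in $u$, then $k$ can be chosen static.
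\end{lemma}

\begin{proof}
Put $\lambda_i=\rho_i/\rho$, fix $u_0\in\U_0$, and set $k=u_0$ on $\A$. In the affine case, take $k=\sum\lambda_iu_i$ off $\A$, with $\tilde\rho=\rho$ and $\tilde b_j=b_j$.

In general, fix compact collars $C_j=\{|b_j|\le a_j\}\subset\inte K_{j-1}\setminus K_{j+1}$ on which $Fb_j<0$. Replace $F$ by $(1-\lambda_0)F+\lambda_0f_{u_0}$, where the smooth function $\lambda_0>0$ on $\X\setminus\A$ and its differential are pointwise so small that the strict inequalities persist. After renaming the coefficients, $F=\sum_{i\ge0}\lambda_if_{u_i}$, and $\Lambda_i=\lambda_0+\dots+\lambda_i$ is positive. Starting from $k_0=u_0$, we construct feedbacks $k_i$ and consider
\[
F_i=\Lambda_if(x,k_i(t,x))+\sum_{l>i}\lambda_lf_{u_l}.
\]
At each stage we keep functions $\tilde\rho$ and $\tilde b_j$ that satisfy \eqref{ineq2} for $F_i$, the second inequality on all of $\R\times C_j$, together with $\rho/2<\tilde\rho<2\rho$ and $|\tilde b_j-b_j|<a_j$. For $F_0=F$ we take $\rho$ and $b_j$.

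At stage $i\ge1$, let $\mu=\lambda_i/\Lambda_i$. This function has compact support and $\max\mu<1$. Let $\chi$ be a cutoff supported in $Q_i$ and equal to $1$ on the support of $\mu$. Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. For $2\ve<1-\max\mu$, the pulse
\[
\Pi(\theta,x)=H(\theta/\ve)-H\bigl((\theta-\ve-\mu(x))/\ve\bigr),\qquad 0\le\theta\le1,
\]
extends to a smooth function that is $1$-periodic in $\theta$. For a positive integer $N$, set
\[
k_i(t,x)=k_{i-1}(t,x)+\chi(x)\,\Pi(Nt,x)\,\bigl(u_i-k_{i-1}(t,x)\bigr).
\]
The pulse equals $1$ on an interval of length $\mu$ and $0$ on an interval of length $1-\mu-2\ve$. Its two ramps have length $\ve$ and a shape that does not depend on $\mu$. Averaging over $\theta$ therefore gives
\[
F_i-F_{i-1}=\ve R(t,x)+(\partial_\theta Z)(Nt,t,x).
\]
Here $R(t,x)$ and $Z(\theta,t,x)$ are smooth periodic fields supported in $Q_i$, neither depends on $N$, and $R$ does not depend on $\ve$. Replace $\tilde\rho$ by $\tilde\rho-N^{-1}\dv(\tilde\rho Z)$, evaluated at $\theta=Nt$. For the finitely many $j$ such that $C_j$ meets $Q_i$, replace $\tilde b_j$ by $\tilde b_j-N^{-1}Z\tilde b_j$ in the same way. In \eqref{ineq2}, the leading terms containing $\partial_\theta Z$ cancel. What remains changes by $O(\ve)+O_\ve(1/N)$, and only over the compact set $Q_i$. Choosing first $\ve$ small and then $N$ large preserves all the strict inequalities.

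Each compact subset of $\X\setminus\A$ is affected by finitely many stages, and each $\tilde b_j$ is changed finitely often. The limits are therefore smooth and satisfy the same strict inequalities. Since $\Lambda_i=1$ locally for large $i$, the limit field is $f(x,k(t,x))$. Near $\A$, the values of $k$ lie in $\co\U_0$.
\end{proof}

The last ingredient is a time varying form of the density argument of \cite{An,Ra}.

\begin{lemma}\label{liouville}
Let $b(t,x)$ be smooth. On a neighborhood of $\{b\ge0\}$, let $r(t,x)>0$ be smooth, and let $Y(t,x)$ be a field that is measurable in $t$, is $C^1$ in $x$, and is locally bounded together with its $x$-derivative. Suppose that $\partial_tb+Yb\le0$ near $\{b=0\}$, that $\partial_tr+\dv(rY)\ge cr$ on $\{b>0\}$ for some $c>0$, and that
\[
I=\sup_t\int_{\{b(t,\cdot)>0\}}(1+|Y|)\,r<\infty .
\]
Then no solution of $\dot x=Y(t,x)$ leaves $\{b\le0\}$. For each $t_0$, the solution from almost every initial state reaches $\{b\le0\}$ in finite time.
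\end{lemma}

\begin{proof}
The first assertion holds because $b$ does not increase along solutions near $\{b=0\}$. Let $\Omega_t$ be the open set of states $\xi$ for which the solution $\phi_s(\xi)$ starting at time $t_0$ exists and stays in $\{b>0\}$ for $t_0\le s\le t$. By Liouville's formula, $m_t(\xi)=r(t,\phi_t(\xi))\operatorname{Jac}\phi_t(\xi)$ satisfies $\dot m_t\ge cm_t$. Since $\phi_t$ is injective on $\Omega_t$, a change of variables gives
\begin{equation}\label{decay}
\int_{\Omega_t}\bigl(1+|Y(t,\phi_t(\xi))|\bigr)\,r(t_0,\xi)\,d\xi\le Ie^{-c(t-t_0)}.
\end{equation}
Integrate over $t\ge t_0$. For almost every $\xi$, the maximal solution in $\{b>0\}$ has finite duration and finite length. The metric is complete, so this solution has an endpoint, which must lie in $\{b=0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $k$ from Lemma \ref{realize}, and apply Lemma \ref{liouville} to $\tilde F$, $\tilde\rho$, and $\tilde b_j$ for each $j\ge1$. The integral $I$ is finite by Lemma \ref{density}. We obtain:
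\begin{itemize}
\item[$(*_j)$] Solutions starting in $K_{j+1}$ stay in $K_{j-1}$, and for almost every initial state the solutions eventually stay in $K_{j-1}$.
\end{itemize}
Since the $K_j$ shrink to $\A$, the closed loop is almost GAS.

Now let $\X$ be compact, and fix a perturbation. On the compact set $\X\setminus\inte K_{j+1}$, the right side of \eqref{loop} tends to $\tilde F$ in the $C^1$ norm as $v\to0$, uniformly in $t$. The strict inequalities \eqref{ineq2} for $\tilde\rho$ and $\tilde b_j$ therefore persist on that set whenever $|v|\le\delta_j$, for some $\delta_j>0$. By Lemma \ref{liouville}, $(*_j)$ holds for every signal with $\|v\|\le\delta_j$.

Decrease the $\delta_j$ so that they strictly decrease to $0$ and $|x|_\A\le\delta_j$ implies $x\in K_{j+1}$. Choose $\gamma\in\mathcal K$ with
\[
\gamma(\delta_1)\ge\operatorname{diam}\X,\qquad \gamma(\delta_{j+1})\ge\max_{x\in K_{j-1}}|x|_\A\quad(j\ge1).
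\]
If the argument of $\gamma$ in \eqref{ugs} or \eqref{ag} lies in $(\delta_{j+1},\delta_j]$, the estimate follows from $(*_j)$. If the argument exceeds $\delta_1$, the estimate is trivial. If it is $0$, we use $(*_j)$ for all $j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{equiv}]
Theorem \ref{main} shows that (a) implies (c), and taking $v=0$ shows that (c) implies (b). Assume (b). By Lemma \ref{krener}, an arbitrarily small motion takes any state to each point of some open set, and hence to a point whose closed loop solution from time $0$ tends to $p$. This proves (G1). Lyapunov stability then gives (G2). For $\U_0$ we take a compact set containing the values of $k$ near $p$ and finitely many values that give the rank condition near $p$.
\end{proof}

\begin{remark}
On a compact manifold, \eqref{decay} also gives a rate. Outside a set of initial states of volume $O(e^{-T})$, solutions lie in $K_{j-1}$ for all $t\ge t_0+T$. The constant depends on $j$, but it is the same for all signals with $\|v\|\le\delta_j$.
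\end{remark}

\section{Illustration}\label{sec5}

For nonholonomic systems the feedback can be made smooth at the target too.

\begin{corollary}\label{driftless}
Let $f(x,u)=\sum_lu_lg_l(x)$ satisfy the rank condition everywhere, with $0\in\inte\U$ and $n\ge3$. For every $p\in\X$, the conclusions of Theorem \ref{main} hold for $\A=\{p\}$ with a static feedback that is $C^\infty$ on all of $\X$.
\end{corollary}

\begin{proof}
By Chow's theorem, the system is GAC and locally null controllable. Let $k$ and $\rho$ be as in Section \ref{sec4}. Choose a smooth $\vartheta:\X\setminus\{p\}\to(0,1]$ that equals $1$ outside $K_1$ and decays so fast at $p$ that $\vartheta k$ extends smoothly by zero. A partition of unity with rapidly decreasing coefficients provides such a function. Replacing $(k,\rho)$ by $(\vartheta k,\rho/\vartheta)$ leaves $\rho F$ unchanged. The proof of Theorem \ref{main} then applies, with $c$ in Lemma \ref{liouville} equal to the infimum of $\vartheta$ outside $K_{j+1}$.
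\end{proof}

\begin{example}
Let $E_1,E_2,E_3$ be the standard basis of the skew symmetric $3\times3$ matrices. The system $\dot R=R(u_1E_1+u_2E_2)$ on $SO(3)$ describes a rigid body steered by two angular velocities. Both the global obstruction and Brockett's obstruction apply to it. Nevertheless, Corollary \ref{driftless} gives a $C^\infty$ map $k:SO(3)\to\R^2$ for which
\[
\dot R=R\Bigl(k_1(\hat R)E_1+k_2(\hat R)E_2+\sum_{l=1}^3d_lE_l\Bigr),\qquad
\hat R=R\exp\Bigl(\sum_{l=1}^3e_lE_l\Bigr),
\]
is almost ISS to the identity relative to $v=(d,e)$. This includes the disturbance $d_3$ about the unactuated axis.
\end{example}

\begin{example}\label{counter}
The rank condition cannot be removed from (H1). Consider the polynomial control affine system
\[
\dot z=|z|^2z+uz^3,\qquad z\in\mathbb C,\quad u\in\R.
\]
For $z\ne0$, put $\zeta=z^{-2}=a+ib$. Then
\[
\dot a=-2a/|\zeta|-2u,\qquad \dot b=-2b/|\zeta|.
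\]
Use the constant control $u=-2$ if $a(0)\ge0$, and $u=2$ otherwise. Then $|a|$ grows at rate at least $2$, and $|a|+|b|$ never decreases. So the system is GAC to $0$.

No regular feedback makes $0$ Lyapunov stable. Suppose one does. Then for some $r>0$, all solutions starting on the arc $\{re^{i\theta}:0\le\theta\le\pi/2\}$ stay in $\{|z|\le1\}$, where $|k|\le L$ for some $L$. Along them,
\[
1\le|\zeta(t)|\le r^{-2}+2(1+L)t .
\]
These solutions thus avoid $0$ and depend continuously on $\theta$. The upper bound also shows that $b(t)\to0$ uniformly in $\theta$. At the two ends of the arc, $b\equiv0$, so $a$ keeps opposite signs there. At each time, therefore, one of the solutions has $a=0$. For large times this gives $|\zeta|=|b|<1$, a contradiction.

Appending the equation $\dot y=-y$, $y\in\R^{n-2}$, gives examples in every dimension $n\ge2$. The obstruction is local, so it carries over to any compact connected $n$-manifold. One places the system in a chart, cuts it off far from the origin, and adds input fields that vanish on a small closed ball around the origin and span the tangent space elsewhere.
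\end{example}

\section{Further Extensions}\label{sec6}

On a noncompact manifold, a small disturbance can have a large effect far from $\A$. Actuator errors can still be dominated for the class of systems treated in \cite[Section 6]{MKS}, namely
\begin{equation}\label{affine}
f(x,u)=g_0(x)+\sum_{l=1}^mu_lg_l(x),\qquad \U=\R^m .
\end{equation}
The closed loop is now $\dot x=f(x,k(x)+v(t))$.

\begin{theorem}\label{noncompact}
Let \eqref{affine} be GAC to $\A$ on a possibly noncompact $\X$, and assume {\rm(H1)}, {\rm(H2)}, or {\rm(H3)}.
\begin{itemize}
\item[\rm(a)] For each $N>0$, there are a static regular feedback, a function $\gamma\in\mathcal K$, and a neighborhood $K_0$ of $\A$ such that, for all actuator errors with $\|v\|\le N$, estimate \eqref{ag} holds, and \eqref{ugs} holds for solutions starting in $K_0$.
\item[\rm(b)] If in addition every compact subset of $\X$ lies in a trap, then a static regular feedback renders the system almost ISS relative to all bounded actuator errors.
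\end{itemize}
\end{theorem}

\begin{proof}
Choose a continuous $\nu:\X\to[0,\infty)$ that vanishes on $K_1$ and satisfies $\nu\ge N$ outside $\inte K_0$. In case (b), take $N=1$, let the $K_j$ with $j<0$ be traps as well, and require $\nu\ge|j|$ outside $\inte K_j$ for $j<0$.

We repeat the proof of Lemma \ref{density}, using the collar construction at every trap. A flux is now a list of pairs $(\rho_i,k_i)$, where $k_i$ is a smooth $\R^m$-valued function, and
\[
\LL J(x)=\min_{|v|\le\nu(x)}\ \sum_i\bigl[\dv\bigl(\rho_if(\cdot,k_i+v)\bigr)-\rho_i\bigr](x),
\]
with $v$ held constant in the divergence. The function $\LL J$ is continuous, and $\LL$ is local, positively homogeneous, and superadditive. Apart from \eqref{patch}, these are the only properties of $\LL$ used to combine the fluxes.

Suppose $Y=f(\cdot,k)$ satisfies $YW<0$ on a compact set $Q$. Put $w=(g_1W,\dots,g_mW)$ and replace $k$ by $k-\kappa w$. Since
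\[
f(\cdot,k-\kappa w+v)W=YW-\kappa|w|^2+v\cdot w\le YW+\frac{|v|^2}{4\kappa},
\]
a large $\kappa$ makes this negative for all $x\in Q$ and $|v|\le\nu(x)$. If $\nu=0$ on $Q$, we take $\kappa=0$ instead, so the feedback stays bounded near $\A$. Hence \eqref{patch}, and the inward direction on the collars, hold for all these $v$ at once.

We obtain $\rho=\sum\rho_i$ and $k=\rho^{-1}\sum\rho_ik_i$ such that $F=f(\cdot,k+v)$ satisfies \eqref{ineq} at each $x$ with $|v|\le\nu(x)$. In case (b) this includes the boundaries $\partial K_j$ with $j<0$. The weights can be chosen so that $(1+|f(\cdot,k)|+\sum|g_l|)\rho$ is integrable outside $K_0$.

Lemma \ref{liouville} now applies to $K_0$ when $\|v\|\le N$. It applies to each $K_j$ with $j>0$ when $\|v\|$ is small enough, because $K_0\setminus\inte K_j$ is compact. In case (b) it also applies to $K_j$ with $j<0$ when $\|v\|\le|j|$. The function $\gamma$ is assembled as in the proof of Theorem \ref{main}.
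\end{proof}

\begin{corollary}\label{brockett}
There is a $C^\infty$ map $k:\R^3\to\R^2$ such that Brockett's integrator
\[
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2-x_2u_1,
\]
with $u=k(x)+v(t)$, is almost ISS to the origin.
\end{corollary}

\begin{proof}
Hypothesis (H2) holds with $\U_0$ the unit disk, so there is a trap. The dilations $x\mapsto(rx_1,rx_2,r^2x_3)$ preserve trajectories up to a change of time scale, so they map traps to traps. Thus Theorem \ref{noncompact}(b) applies. We then make $k$ smooth at the origin as in Corollary \ref{driftless}, which changes nothing outside $K_1$.
\end{proof}

\begin{remark}
No trap for Brockett's integrator is a ball. By (T1), some smooth closed loop field points inward on its boundary. Adding a small nonzero multiple of $\partial/\partial x_3$ gives an inward field without zeros. By the Poincar\'e--Hopf theorem, the trap has Euler characteristic zero. This is why Section \ref{sec3} builds traps around closed orbits.
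\end{remark}

\begin{remark}
Suppose $\A=\{p\}$, the rank condition holds at $p$, and $n\le3$. Adjoining $4-n$ circle valued controller states $\dot y_l=w_l$, with new inputs $|w_l|\le1$, preserves GAC, the rank condition, and compactness. Theorem \ref{main} then gives a dynamic feedback, with the null set taken in the extended state space. We have not determined whether these extra states can always be avoided in dimensions two and three when neither (H2) nor (H3) holds.
\end{remark}

\end{document}
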